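\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{A Short Proof of a Corrected Delay Bound for Consensus of
Compounded-Order Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Guo, Zhu and Cao stated that integrators of orders $1$ and $\alpha$,
coupled over a fixed digraph with a globally reachable node, reach consensus
whenever all input delays are below $\pi/(2(2\gamma\bar d)^{1/\alpha})$. Here
$\gamma$ is the gain and $\bar d$ is the largest weighted degree. This statement
is false in general. We give counterexamples and a short self-contained proof of
a corrected statement. On such a digraph, with Caputo orders $\alpha_i\in(0,1]$,
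degrees $d_i$ and constant delays $\tau_i$, all states converge to a common limit
if $2\gamma d_i\kappa(\alpha_i)\tau_i^{\alpha_i}<1$ for every $i$, where
$\kappa(\alpha_i)\le1$ is explicit. Directed cycles show that $\kappa$ cannot be
lowered. It follows that the original bound is valid on all such digraphs exactly
when $(2\gamma\bar d)^{1/\alpha-1}\ge\pi/2$ and
$(\pi/2)^\alpha\kappa(\alpha)\le1$. The proof uses diagonal dominance, Cramer's
rule and Laplace inversion. It needs no Nyquist criterion and no stability
theorem for fractional systems.
\end{abstract}

\section{Introduction}

Fractional derivatives describe dynamics with memory, such as motion in a
viscoelastic medium \cite{podlubny}. For linear fractional systems with delays,
stability can be deduced from the absence of poles or characteristic roots in the
closed right half-plane \cite{bonnet,deng}. Consensus problems need an additional
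argument, since the origin is always a characteristic root, and with fractional
orders it is in general a branch point too.

For agents of integer order, the effect of delays on consensus is well
understood. Olfati-Saber and Murray \cite{olfati} found the exact margin for a
common delay on an undirected graph. For digraphs, conditions that involve only
each agent's own degree and input delay were obtained by Tian and Liu
\cite{tian} from the generalized Nyquist criterion and Gershgorin's theorem; see
also \cite{munz}. Coordination of fractional agents was studied by Cao, Li, Ren
and Chen \cite{cao}. Shen, Cao and Lu \cite{shen} treated non-uniform delays for
a common fractional order, and different orders are considered in \cite{yang14}.

The closest work is that of Yang, Guo, Zhu and Cao \cite{yang}, where agents of
orders $1$ and $\alpha$ share one network. Its Theorem~1 asserts that consensus
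is reached on a digraph with a globally reachable node if
\begin{equation}\label{old}
\tau_i<\frac{\pi}{2(2\gamma\bar d)^{1/\alpha}},\qquad i=1,\dots,n.
\end{equation}
\emph{That theorem is false as stated, so it cannot be proved at its stated
strength.} For the same model and graphs, we prove consensus under a corrected
condition, which allows each agent its own order in $(0,1]$ and whose constant is
optimal over this class of graphs. This proves the assertion of \cite{yang} for
every pair $(\alpha,\gamma\bar d)$ for which it is true.

Two observations keep the proof short. First, a cosine inequality makes the
characteristic matrix diagonally dominant on the whole closed right half-plane,
apart from the origin. This replaces the analysis of eigenvalue loci. Second, the
transformed solution behaves like a single power of $s$ at the origin. It is
therefore enough to estimate it for real $s>0$, where a one-line maximum
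principle applies. Laplace inversion then gives convergence of the trajectories,
a step that \cite{yang} asserts without proof.

The use of Gershgorin discs comes from \cite{tian,yang}. Moving an inversion
contour to the imaginary axis and using exponentially weighted norms are
classical devices. We claim no priority for the delay condition when all orders
coincide: for order one it is the known condition $2\gamma d_i\tau_i<1$, and we
have not compared our constant with the conditions of \cite{shen}.

Section~2 contains two facts about fractional powers, and Section~3 sets up the
model. Section~4 proves the corrected theorem, its sharpness and its
consequences. Section~5 gives explicit counterexamples to \eqref{old}, and
Section~6 concludes.

\section{Fractional Calculus}

Write $f^{(\beta)}$ for the Caputo derivative of order $\beta\in(0,1]$ with base
point $0$, so that $f^{(1)}=\dot f$. As usual \cite{podlubny}, the equation
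$f^{(\beta)}=v$ is read in its integrated form
\begin{equation}\label{int}
f(t)=f(0)+\frac1{\Gamma(\beta)}\int_0^t(t-\theta)^{\beta-1}v(\theta)\,d\theta .
\end{equation}
If $v$ grows at most exponentially, the Laplace transforms satisfy
\begin{equation}\label{lap}
\hat f(s)=f(0)/s+s^{-\beta}\hat v(s).
\end{equation}
Throughout, $j$ is the imaginary unit, powers take their principal values, and
\[
\Omega=\{s\in\mathbb C:\re s\ge0,\ s\ne0\},\qquad
\kappa(\beta)=\sup_{w>0}\frac{-\cos(w+\beta\pi/2)}{w^\beta}.
\]
Clearly $\kappa(\beta)>0$ and $\kappa(1)=1$. Also $\kappa(\beta)\le1$, because
$\cos(\beta\pi/2)\ge0$ gives $-\cos(w+\beta\pi/2)\le\min\{1,w\}\le w^\beta$.

\stmt{Lemma 1.} For $\tau>0$ and $s\in\Omega$, we have
$\re(s^{-\beta}e^{-s\tau})\ge-\kappa(\beta)\tau^\beta$.

\stmt{Proof.} By scaling and conjugation, take $\tau=1$ and $s=re^{j\theta}$ with
$0\le\theta\le\pi/2$. The real part equals $e^{-r\cos\theta}r^{-\beta}\cos\phi$,
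where $\phi=r\sin\theta+\beta\theta$ lies in $[0,r+\beta\pi/2]$. If $\cos\phi<0$,
then $w=\phi-\beta\pi/2$ lies in $(0,r]$, so
$-\cos\phi\le\kappa(\beta)w^\beta\le\kappa(\beta)r^\beta$. \done

Let $\mathcal R$ be the ring of finite sums $\sum_p s^{\beta_p}h_p(s)$ with
$\beta_p$ real and $h_p$ entire.

\stmt{Lemma 2.} Let $f,g\in\mathcal R$, where $g$ has no zero in $\Omega$. If
$f/g$ is bounded as $s\to0$ through positive reals, then
$f/g=c+O(|s|^\varepsilon)$ as $s\to0$ in $\Omega$, for some constant $c$ and some
$\varepsilon>0$.

\stmt{Proof.} In an element of $\mathcal R$, merge the terms whose exponents
differ by integers, discard zero terms, and absorb any zero of $h_p$ at the
origin into the power of $s$. The exponents are now distinct and $h_p(0)\ne0$, so
the term of least exponent dominates. Hence either $f\equiv0$, or
$f/g=Cs^\beta(1+O(|s|^\delta))$ with $C\ne0$, $\beta$ real and $\delta>0$.
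Boundedness on the positive axis forces $\beta\ge0$. \done

\section{Problem statement}

The network of $n$ agents is given by weights $a_{ik}\ge0$ with $a_{ii}=0$. Agent
$k$ is a neighbor of agent $i$ if $a_{ik}>0$. Put $d_i=\sum_k a_{ik}$ and
$\bar d=\max_i d_i$, and define the Laplacian by
$(L\xi)_i=\sum_k a_{ik}(\xi_i-\xi_k)$. A node is \emph{globally reachable} if one
can get to it from every node by passing repeatedly to a neighbor. The following
fact is standard.

\stmt{Lemma 3.} If there is a globally reachable node and $c\in\mathbb R^n$
satisfies $Lc=0$, then $c_1=\dots=c_n$.

\stmt{Proof.} If $c_i$ is maximal, then $(Lc)_i=0$ makes $c$ maximal at every
neighbor of $i$, and so eventually at the globally reachable node. Likewise $c$
is minimal there. \done

Given a gain $\gamma>0$, orders $\alpha_i\in(0,1]$ and delays $\tau_i>0$, the
real states $x_i$ obey
\begin{equation}\label{sys}
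x_i^{(\alpha_i)}(t)=v_i(t):=-\gamma\,(Lx)_i(t-\tau_i),\qquad t\ge0,\quad
i=1,\dots,n.
\end{equation}
The compounded-order system of \cite{yang} is the case
$\alpha_i\in\{1,\alpha\}$. The initial history is any bounded measurable function
on $[-\bar\tau,0]$, where $\bar\tau=\max_i\tau_i$. Applying \eqref{int} on
successive intervals of length $\min_i\tau_i$ gives a unique solution, continuous
for $t\ge0$. The system \emph{reaches consensus} if $x_i(t)-x_k(t)\to0$ for all
$i,k$ and every history.

We write $b_i=\gamma d_i$ and use the maximum norm $\|\cdot\|$, so that
\begin{equation}\label{v}
|v_i(t)|\le2b_i\|x(t-\tau_i)-c\|\qquad\text{whenever }Lc=0 .
\end{equation}

\section{Coordination control of compounded-order systems with delays}

\stmt{Theorem 1.} Suppose the graph has a globally reachable node and
\begin{equation}\label{new}
2\gamma d_i\,\kappa(\alpha_i)\,\tau_i^{\alpha_i}<1,\qquad i=1,\dots,n.
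\end{equation}
Then, for every history, the states of \eqref{sys} converge to a common finite
limit. In particular, this holds if $2\gamma d_i\tau_i^{\alpha_i}<1$ for all $i$.

\stmt{Proof.} Let $\nu=\min_i\alpha_i$. Choose $\mu>0$ so large that the kernels
$g_i(t)=e^{-\mu t}t^{\alpha_i-1}/\Gamma(\alpha_i)$, whose transforms are
$(s+\mu)^{-\alpha_i}$, satisfy
\begin{equation}\label{small}
2b_i\int_0^\infty g_i(t)\,dt=2b_i\mu^{-\alpha_i}\le\tfrac12 .
\end{equation}
By \eqref{int}, \eqref{v} with $c=0$, and \eqref{small}, the quantity
$N(T)=\sup_{-\bar\tau\le t\le T}e^{-\mu t}\|x(t)\|$ satisfies
$N(T)\le N(0)+N(T)/2$. Thus $x$ has a Laplace transform $X$ for $\re s>\mu$. Put
\[
z_i=s^{\alpha_i}e^{s\tau_i},\qquad Z=\operatorname{diag}(z_1,\dots,z_n),\qquad
F_i=\frac{x_i(0)}s+s^{-\alpha_i}\int_0^{\tau_i}e^{-st}v_i(t)\,dt .
\]
The last integral is an entire function of $s$, bounded on $\Omega$. By
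\eqref{lap},
\begin{equation}\label{main}
(Z+\gamma L)X=ZF .
\end{equation}

\emph{Step 1: no roots in $\Omega$.} For $s\in\Omega$, Lemma~1 and \eqref{new}
give
\[
|z_i+b_i|^2-b_i^2=|z_i|^2\bigl(1+2b_i\re(1/z_i)\bigr)>0 .
\]
Row $i$ of $Z+\gamma L$ has diagonal entry $z_i+b_i$, and the moduli of its other
entries sum to $b_i$. The matrix is therefore strictly diagonally dominant, hence
invertible. So \eqref{main} continues $X$ analytically to a neighborhood of every
point of $\Omega$.

\emph{Step 2: the origin.} For real $s>0$ we have $z_i>0$. Take a row $i$ of
\eqref{main} in which $|X_i|$ is largest. It gives
$(z_i+b_i)\|X\|\le z_i\|F\|+b_i\|X\|$, that is, $\|X\|\le\|F\|$. Hence $sX(s)$,
like $sF(s)$, is bounded as $s\downarrow0$. By Cramer's rule each $sX_i$ is a
quotient of elements of $\mathcal R$, with denominator $\det(Z+\gamma L)$.
Lemma~2 yields $c\in\mathbb R^n$ and $\varepsilon\in(0,\nu]$ with
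\begin{equation}\label{zero}
X(s)=c/s+O(|s|^{\varepsilon-1})\qquad(s\to0\text{ in }\Omega).
\end{equation}
Multiplying \eqref{main} by $s$ and letting $s\to0$ gives $Lc=0$. By Lemma~3, the
entries of $c$ are equal. It remains to prove $x(t)\to c$.

\emph{Step 3: inversion.} Since $|z_i|\ge|s|^{\alpha_i}$ on $\Omega$, we have
$X=(I+\gamma Z^{-1}L)^{-1}F=O(|s|^{-\nu})$ as $s\to\infty$ in $\Omega$. To obtain
an integrable transform, set
\[
q_i(t)=x_i(t)-c_i-(g_i*v_i)(t)-(x_i(0)-c_i)e^{-t},
\]
where $*$ is convolution on $[0,t]$. This function is continuous and
$O(e^{\mu t})$. By \eqref{lap}, its transform is
\begin{align*}
Q_i&=\Bigl(X_i-\frac{c_i}s\Bigr)
-\Bigl(\frac s{s+\mu}\Bigr)^{\alpha_i}\Bigl(X_i-\frac{x_i(0)}s\Bigr)
-\frac{x_i(0)-c_i}{s+1}\\
&=\Bigl[1-\Bigl(\frac s{s+\mu}\Bigr)^{\alpha_i}\Bigr]
\Bigl(X_i-\frac{x_i(0)}s\Bigr)+\frac{x_i(0)-c_i}{s(s+1)} .
\end{align*}
In $\Omega$, the first line is $O(|s|^{\varepsilon-1})$ at the origin by
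\eqref{zero}, and the second is $O(|s|^{-1-\nu})$ at infinity. Cauchy's theorem
therefore moves the inversion contour from $\re s=\mu+1$ to the imaginary axis; a
semicircle of radius $\delta$ around the origin contributes only
$O(\delta^\varepsilon)$. The integral so obtained converges absolutely, and the
Riemann--Lebesgue lemma gives
\[
q_i(t)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{j\omega t}Q_i(j\omega)\,d\omega
\longrightarrow0\qquad(t\to\infty).
\]
Thus $x_i-c_i$ differs from $g_i*v_i$ by a bounded function that tends to zero.
By \eqref{v} and \eqref{small}, the quantity
$S(T)=\sup_{-\bar\tau\le t\le T}\|x(t)-c\|$ satisfies $S(T)\le C+S(T)/2$, with
$C$ independent of $T$. So $\ell=\limsup_{t\to\infty}\|x(t)-c\|$ is finite. As
$g_i$ is integrable and $v_i$ is now known to be bounded, the same two
inequalities give $\ell\le\ell/2$. Hence $\ell=0$. \done

The next result shows that no smaller constant can replace $\kappa(\alpha_i)$ in
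\eqref{new}.

\stmt{Theorem 2.} Let $\beta\in(0,1]$ and $b,T>0$ satisfy
$2b\kappa(\beta)T^\beta>1$. Then some directed cycle of agents of order $\beta$,
with all $\gamma d_i=b$ and a common delay $\tau<T$, fails to reach consensus
from a constant history.

\stmt{Proof.} By the definition of $\kappa$ and continuity, there is $w>0$ such
that $\phi=w+\beta\pi/2$ is a rational multiple of $\pi$ and
$-2bT^\beta\cos\phi>w^\beta$. Put $\omega=(-2b\cos\phi)^{1/\beta}$,
$\tau=w/\omega<T$ and $\zeta=-e^{2j\phi}$. Then
\[
(j\omega)^\beta e^{j\omega\tau}=-2b\cos\phi\;e^{j\phi}=b(\zeta-1)=:\lambda\ne0 ,
\]
and $\zeta$ is a root of unity of some order $n\ge2$. Consider the cycle
$x_p^{(\beta)}(t)=b\,(x_{p+1}-x_p)(t-\tau)$, with indices modulo $n$. Take the
history $x_n=1$ and $x_p=0$ for $p\ne n$. The sum $y=\sum_p\zeta^{-p}x_p$ has
history $1$ and satisfies $y^{(\beta)}(t)=\lambda y(t-\tau)$.

Consensus would give $y(t)\to0$, since $\sum_p\zeta^{-p}=0$. By \eqref{lap}, the
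transform $Y$ would then satisfy
\[
(s^\beta-\lambda e^{-s\tau})(sY(s)-1)=\lambda,\qquad\re s>0 .
\]
Let $s=\sigma+j\omega$ with $\sigma\downarrow0$. The first factor is $O(\sigma)$,
and $y(t)\to0$ makes the second $o(1/\sigma)$. This contradicts $\lambda\ne0$.
\done

\stmt{Corollary 1.} Fix $\alpha\in(0,1]$ and $K>0$, and consider all systems
\eqref{sys} with orders in $\{1,\alpha\}$, a globally reachable node and
$2\gamma\bar d=K$. Condition \eqref{old} guarantees consensus throughout this
class if and only if
\begin{equation}\label{range}
K^{1/\alpha-1}\ge\pi/2\qquad\text{and}\qquad(\pi/2)^\alpha\kappa(\alpha)\le1 .
\end{equation}
If \eqref{range} fails, there is a counterexample in which both orders occur.

\stmt{Proof.} Let $T=(\pi/2)K^{-1/\alpha}$ be the bound in \eqref{old}. The two
inequalities say that $K\kappa(\beta)T^\beta\le1$ for $\beta=1$ and for
$\beta=\alpha$. If both hold, \eqref{old} implies \eqref{new}, and Theorem~1
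applies. If one fails, apply Theorem~2 with that $\beta$ and $b=K/2$. To have
both orders present, add an agent of the other order, with the same degree and
delay, whose only neighbor lies on the cycle. It does not affect the cycle. \done

\stmt{Remark 1.} With $w=\pi u/2$, the second inequality in \eqref{range} becomes
\[
\sin\bigl(\tfrac\pi2(u-1+\alpha)\bigr)\le u^\alpha\qquad(0<u\le1),
\]
since it is automatic for $u>1$. As $\alpha$ grows, the left side increases and
the right side does not. The inequality thus holds on an interval
$0<\alpha\le\alpha_*$, and $\alpha_*<1$ because $\kappa(1)=1$. At $\alpha=2/\pi$
the left side is at most $\max\{0,1-\frac\pi2(1-u)\}\le u$, so
$\alpha_*\ge2/\pi$. Numerically, $\alpha_*\approx0.825$; no proof here uses this
value.

\stmt{Corollary 2.} Suppose $n\ge2$, the weights are symmetric, and there is a
globally reachable node. Let $\rho_L$ be the spectral radius of $L$ and put
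$W=\max_k(\gamma\rho_L)^{1/\alpha_k}$. If $\tau_i<\pi/(2W)$ for all $i$, then the
states converge to a common finite limit for every history.

\stmt{Proof.} The proof of Theorem~1 uses \eqref{new} only to invert $Z+\gamma L$
on $\Omega$. Suppose $Z\xi=-\gamma L\xi$ with $\xi\ne0$ and $s=re^{j\theta}$; by
conjugation, take $0\le\theta\le\pi/2$. If $r>W$, then $|z_i|>\gamma\rho_L$ for
all $i$, so $\|Z\xi\|_2>\|\gamma L\xi\|_2$, which is impossible. If $r\le W$,
each $z_i$ has argument $\alpha_i\theta+\tau_i r\sin\theta\in[0,\pi)$. Then
$\sum_i z_i|\xi_i|^2$ cannot equal $-\gamma\xi^*L\xi$, which is real and
nonpositive. \done

\stmt{Remark 2.} Corollary~2 gives Corollary~1 of \cite{yang} under the extra
assumption $\gamma\rho_L\ge1$, and it gives Corollaries~2 and~3 of \cite{yang} as
stated. For order one and a common delay, it is the bound of \cite{olfati}.

\section{Examples}

The two counterexamples below can be checked by substitution. Unlisted weights
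are zero. The displayed solutions also serve as the histories of the
integer-order agents, and the history of the last agent is arbitrary.

\stmt{Example 1.} Let agents $1,2,3$ have order one and agent $4$ have order
$\alpha=0.9$. Take $\gamma=1$ and $a_{12}=a_{23}=a_{31}=a_{41}=1$, so that node
$1$ is globally reachable and $\bar d=1$. Let every delay be
$\pi/(3\sqrt3)\approx0.605$. This is below the bound $\pi/2^{19/9}\approx0.727$
in \eqref{old}. However,
\[
x_p(t)=\cos\bigl(\sqrt3\,t+2\pi p/3\bigr),\qquad p=1,2,3,
\]
solves the first three equations, because
$\cos(\psi+2\pi/3)-\cos\psi=-\sqrt3\sin(\psi+\pi/3)$. Consensus is not reached.
The three-agent cycle alone is a counterexample for $\alpha=1$, where the bound
is $\pi/4$.

For an agent of order one, the argument of \cite{yang} needs
$2\gamma d_i\sin(\omega\tau_i)/\omega<1$ for all $\omega>0$. It checks this only
at $\omega\tau_i=\pi/2$, whereas the supremum is approached as $\omega\to0$.

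\stmt{Example 2.} Let agents $1,2$ have order one and agent $3$ have order
$\alpha=1/2$. Take $\gamma=1/4$ and $a_{12}=a_{21}=a_{31}=1$. The bound in
\eqref{old} is $2\pi$. With every delay equal to $\pi$, the first two equations
have the solution $x_1(t)=-x_2(t)=\cos(t/2)$, so consensus again fails. This
exposes a second gap in \cite{yang}: the inequality
$2\tau_i/\pi\le(2\tau_i/\pi)^\alpha$ used there is false when $\alpha<1$ and
$\tau_i>\pi/2$.

\section{Conclusions}

On digraphs with a globally reachable node, the delay bound \eqref{old} is valid
for all topologies exactly in the range \eqref{range}. For arbitrary orders in
$(0,1]$, the condition $2\gamma d_i\kappa(\alpha_i)\tau_i^{\alpha_i}<1$ ensures
convergence to a common limit, and its proof needs only elementary matrix
estimates and Laplace inversion. The constant is optimal over this class of
graphs. A particular graph may tolerate longer delays, and we do not determine
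its exact margin.

\end{document}
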